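# A degree threshold for the general convergence of rational Steffensen type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method converges from an open dense set of complex starting points for $x^n-c$ and for polynomials with simple real roots, and it keeps this property when the roots are moved by a similarity. We show that a rational derivative-free method without memory cannot behave in this way for any polynomial of large degree. Suppose that the method uses $d$ function values per step, through formulas of degree at most $D$ in these values, and let $p$ be any monic complex polynomial of degree $n\ge(16D)^{2d}$. If three roots are attracting for an open set of similar copies of $p$, then there are open sets of copies with attracting cycles of arbitrarily large period. The threshold has the right form: if $d\ge3$ and $2\le n\le(D/d)^{d/2-1}$, a method of the same size, adapted to $p$, reproduces Newton's iteration on all the copies, except for finitely many scale factors. For the methods of Steffensen, Jain, and Cordero and Torregrosa, the cycles appear for suitable copies of every polynomial with three simple roots.

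*Key words:* Nonlinear equations, Steffensen's method, Derivative-free method, General convergence, Attracting cycles, Scaling Theorem

## 1 Introduction

When a nonlinear equation $f(x)=0$ is solved by iteration, it is natural to ask what is lost if $f'$ is not available. The best known substitute for Newton's method is Steffensen's method (SM) [1], which takes $x_{k+1}=y_k$, where

$$z_k=x_k+\alpha f(x_k),\qquad y_k=x_k-\frac{f(x_k)}{f[x_k,z_k]}. \tag{1}$$

Here $f[\cdot,\cdot]$ is the divided difference and $\alpha\neq0$ is a parameter, usually equal to 1. With one more evaluation, Jain [2] obtained the third-order scheme (SSM)

$$x_{k+1}=x_k-\frac{f(x_k)}{f[x_k,y_k]}. \tag{2}$$

Cordero and Torregrosa [3] reached order four at the same cost by means of a linear combination of difference quotients. Since $f(x_k)/(y_k-x_k)=f(z_k)/(y_k-z_k)=-f[x_k,z_k]$, the fourth-order members of their family (Op4) can all be written as

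$$x_{k+1}=y_k-\frac{f(y_k)}{f[x_k,y_k]+f[y_k,z_k]-f[x_k,z_k]}, \tag{3}$$

which also belongs to the class of Ren et al. [4]. In general, $d$ values of $f$ are enough for order $2^{d-1}$. Kung and Traub [5] conjectured that derivatives cannot improve this order for methods without memory (see Colbrook [6] for a recent proof). From the local point of view, then, nothing is lost.

The global question is different. A method is *generally convergent* for a polynomial if it converges to a root from an open dense set of complex starting points. Newton's method has this property for $x^n-c$, $c\ne0$, and, by Barna's analysis, for all polynomials with simple real roots (see [7,8]). It also satisfies the *Scaling Theorem*. To state it, let $p(x)=\prod_{i=1}^n(x-\zeta_i)$, and consider the *similar copies*

$$p_{a,b}(x)=\prod_{i=1}^n(x-b-a\zeta_i),\qquad a\in\mathbb C^*,\ b\in\mathbb C, \tag{4}$$

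which form the *class* of $p$. The Newton maps of $p$ and $p_{a,b}$ are conjugate by $x=b+au$. So, if Newton's method works for $p$, it works for the whole class.

McMullen [9] proved that no purely iterative rational algorithm is generally convergent on the space of all polynomials of a given degree $n\ge4$. The obstruction disappears if complex conjugation is allowed (Shub and Smale [10]) or if the steps are random (Sumi [11]). Wasilkowski [12] gave a negative result for stationary iterations with linear information on analytic functions. These theorems concern large spaces of functions, and they apply to Newton's method as well.

For derivative-free methods, the global behavior has been studied scheme by scheme. Chicharro et al. [13] analyzed Steffensen's method and a fourth-order variant on quadratics and cubics, and observed that the Scaling Theorem fails for them. Neta [14] compared basins of attraction numerically. Candela [15] removed the dependence on the scale by a normalization that uses a value of the derivative, and Wagemakers and Periwal [16] modified the divided difference to improve its performance far from the root. This leaves open whether a better combination of function values could recover the global behavior of Newton's method, at least for one class such as that of $x^n-1$.

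In this paper we answer this question for rational methods without memory. Consider a method with $d$ evaluations and formulas of degree at most $D$ in the function values. We prove that it fails to be generally convergent on *every* class of degree $n\ge(16D)^{2d}$ for which it makes three roots attracting (Theorem 1). The order of the method and its constants play no role. Conversely, for $d\ge3$ and $2\le n\le(D/d)^{d/2-1}$, every class admits a method of this size that coincides with Newton's, except for finitely many values of $a$ (Theorem 2). To our knowledge, these are the first results that treat all rational derivative-free methods on a prescribed class.

The idea of the negative result is the following. By McMullen's rigidity theorem, a method that works on a class must satisfy the Scaling Theorem on it. When the roots collapse to one point, this forces the method to compute $b$ from a few values of $(x-b)^n$. Newton's method does so through $b=x-nf(x)/f'(x)$. We show that without $f'$ this is impossible with formulas of small degree, even if the nodes are chosen adaptively.

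Section 2 defines the class of methods and contains the proofs of both theorems. In Section 3 we treat the schemes (1)–(3), for which three simple roots are enough, and Section 4 summarizes the results and their limits.

## 2 The class of methods and analysis of general convergence

A *method with $d$ evaluations and degree at most $D$* ($d,D\ge1$) computes the new iterate $\hat x$ from $x$ by

$$w_j=f\big(H_j(x,w_1,\dots,w_{j-1})\big),\quad j=1,\dots,d,\qquad \hat x=\Phi(x,w_1,\dots,w_d). \tag{5}$$

Here $H_j=A_j/B_j$ and $\Phi=A/B$ are quotients of complex polynomials of total degree at most $D$ in the variables $w_i$, and of any degree in $x$. The nodes $H_1,\dots,H_d$ are pairwise different as rational functions, which only means that no evaluation is repeated. Every derivative-free scheme without memory that is built with the four arithmetic operations has this form.

A step is *regular* if none of its denominators vanishes. The method is *defined* on a polynomial $f$ if it has a regular step. In that case the steps from all but finitely many points are regular, and they define a rational map of the Riemann sphere. We write $T_{a,b}$ for the map corresponding to $p_{a,b}$.

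The method is *generally convergent on the class of $p$* if it is defined and generally convergent on $p_{a,b}$ for a dense set of pairs $(a,b)$. Our only assumption is a weak form of local convergence:

**(L)** For all $(a,b)$ in some nonempty open set, the method is defined on $p_{a,b}$, and at least three different roots of $p_{a,b}$ are attracting fixed points of $T_{a,b}$.

If $p$ has three simple roots, (L) holds for any method that converges with order greater than one at simple roots.

**Theorem 1** *Let $p$ be a monic polynomial of degree*

$$n\ge(16D)^{2d},$$

*and consider a method with $d$ evaluations and degree at most $D$ that satisfies (L). Then, for every $K$, there is a nonempty open set of pairs $(a,b)$ for which $T_{a,b}$ has an attracting cycle of period greater than $K$. In particular, the method is not generally convergent on the class of $p$.*

The proof needs three lemmas. The first one is a variant of the classical Wronskian estimate for sums of powers (see Newman and Slater [17], Brownawell and Masser [18]).

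**Lemma 1** *Let $g_1,\dots,g_L\in\mathbb C(b)$ be nonzero and pairwise non-proportional, and let $P_1,\dots,P_L\in\mathbb C[b]$ be nonzero, of degree at most $\delta$. If $\sum_iP_ig_i^n=0$, then $n\le L(L+\delta)$.*

**Proof:** Put $F_i=P_ig_i^n$. We pass to a minimal linearly dependent subfamily and multiply the $P_i$ by nonzero constants. So we may assume that $L\ge2$, that $\sum F_i=0$, and that any $L-1$ of the $F_i$ are linearly independent. We may also assume that $n\ge L$.

After multiplication by a common rational function, the $g_i$ are polynomials without a common zero. Let $\gamma=\max\deg g_i\ge1$ and $\Gamma=\sum\deg g_i\le L\gamma$.

Let $\mathcal W$ be the Wronskian of $L-1$ of the $F_i$. It is nonzero and, up to sign, it does not depend on the omitted index. The derivatives of $F_i$ of order at most $L-2$ are divisible by $g_i^{\,n-L+2}$. At each point of $\mathbb C$ we can omit an index for which $g_i$ does not vanish. Hence $(g_1\cdots g_L)^{n-L+2}$ divides $\mathcal W$. By omitting instead an index with $\deg g_i=\gamma$, we obtain

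$$(n-L+2)\Gamma\le\deg\mathcal W\le(L-1)\delta+n(\Gamma-\gamma).$$

Therefore $n\gamma\le(L-1)\delta+(L-2)L\gamma$, and the bound follows. ∎

The second lemma is the central step. It says that adaptively chosen values of $(x-b)^n$, together with $b$, satisfy no polynomial relation of small degree. It is a quantitative statement in the spirit of Ax's independence theorem [19], which we do not use. The constants $c_j$ are needed for the induction.

**Lemma 2** *Let $\delta=d(2D+1)$, $n\ge(16D)^{2d}$ and $0\le m\le d$. Let $H_j=A_j/B_j\in\mathbb C(w_1,\dots,w_{j-1})$, $j=1,\dots,m$, be pairwise different, with $\deg A_j,\deg B_j\le D$. For any $c_1,\dots,c_m\in\mathbb C^*$, the recursion*

$$\eta_j(b)=H_j\big(\omega_1(b),\dots,\omega_{j-1}(b)\big)-b,\qquad \omega_j(b)=c_j\,\eta_j(b)^n \tag{6}$$

*defines nonzero rational functions of $b$. Moreover, no nonzero polynomial $P\in\mathbb C[b,w_1,\dots,w_m]$ of degree at most $\delta$ vanishes identically on the curve $b\mapsto(b,\omega_1(b),\dots,\omega_m(b))$.*

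**Proof:** We use induction on $m$, for all choices of the constants at once. The case $m=0$ is clear.

Let $m\ge1$ and put $Y_j=A_j-bB_j$. For $j\le m$, both $B_j$ and $Y_j$ are nonzero polynomials in $b,w_1,\dots,w_{j-1}$, of degree at most $D+1\le\delta$. By the induction hypothesis, they do not vanish identically on the curve, whatever the constants are. So $\eta_1,\dots,\eta_m$ are well defined and nonzero.

Suppose that a nonzero $P=\sum_\nu P_\nu(b)w^\nu$ of degree at most $\delta$ vanishes on the curve. In multi-index notation, this means

$$\sum_\nu c^\nu P_\nu(b)\,(\eta^\nu)^n=0 .$$

The number $L$ of nonzero terms is at most

$$\Lambda=\binom{\delta+d}{d}\le\big(e(2D+2)\big)^d\le(11D)^d .$$

As $\delta<\Lambda$, we have $L(L+\delta)<2\Lambda^2<(16D)^{2d}\le n$. By Lemma 1, two of the functions $\eta^\nu$ are proportional. Hence there are $r\le m$ and integers $k_1,\dots,k_r$, with $k_r>0$, such that $\eta_1^{k_1}\cdots\eta_r^{k_r}$ is constant. That is,

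$$\sum_{j=1}^rk_j\,\frac{\eta_j'}{\eta_j}=0. \tag{7}$$

Now we express (7) as a polynomial relation whose degree does not depend on $n$ or on the $k_j$. For $j=1,\dots,r$, define recursively $\ell_j\in\mathbb C(b,w_1,\dots,w_{j-1})$ by

$$\ell_j=\frac{\partial Y_j}{Y_j}-\frac{\partial B_j}{B_j},\qquad\text{where}\quad \partial F=\frac{\partial F}{\partial b}+n\sum_{i<j}w_i\frac{\partial F}{\partial w_i}\,\ell_i$$

for $F\in\mathbb C[b,w_1,\dots,w_{j-1}]$. The functions $\ell_j$ do not depend on the constants $c_i$. Since $\omega_i'=n\omega_i\eta_i'/\eta_i$, the chain rule and induction on $j$ show that the restriction of $\ell_j$ to the curve is $\eta_j'/\eta_j$, for every choice of the constants.

Let $E=2D+1$, $q_0=1$ and $q_j=\prod_{i\le j}Y_iB_i$, so that $\deg q_j\le jE$. We claim that $q_j\ell_j$ is a polynomial of degree at most $jE-1$. Assume this for the indices smaller than $j$. Then, for $F$ as above, $q_{j-1}\partial F$ is a polynomial of degree at most $\deg F+(j-1)E-1$. The claim follows from

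$$q_j\ell_j=B_j\,(q_{j-1}\partial Y_j)-Y_j\,(q_{j-1}\partial B_j).$$

Consequently, $q_r\sum_{j\le r}k_j\ell_j$ is a polynomial in $b,w_1,\dots,w_{r-1}$ of degree less than $rE\le\delta$. By (7), it vanishes on the curve. By the induction hypothesis, it is the zero polynomial. Thus $\sum_jk_j\ell_j=0$ identically, and (7) holds for *all* nonzero values of $c_1,\dots,c_{r-1}$. So, for all these values,

$$\eta_1^{k_1}\cdots\eta_r^{k_r}\ \text{ is a nonzero constant.} \tag{8}$$

Finally, we choose constants for which (8) is false. Since the $H_j$ are pairwise different, there is a point $w^0\in(\mathbb C^*)^{r-1}$ with $B_j(w^0)\ne0$ for $j\le r$, and $H_j(w^0)\ne H_r(w^0)$ for $j<r$. Take

$$b_0=H_r(w^0),\qquad c_j=\frac{w_j^0}{(H_j(w^0)-b_0)^n},\quad j<r .$$

Then (6) gives successively $\omega_j(b_0)=w_j^0$ for $j<r$. Hence $\eta_1,\dots,\eta_{r-1}$ are finite and nonzero at $b_0$, while $\eta_r(b_0)=0$. As $k_r>0$, this contradicts (8). ∎

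The dynamical ingredient is the following result.

**Rigidity theorem** (McMullen [9, Theorem 2.2]) *Consider an algebraic family of rational maps of a fixed degree at least two, parametrized by an irreducible quasi-projective variety. If the periods of the attracting cycles occurring in the family are bounded, then either all its members are conjugate by Möbius transformations, or all of them are Lattès maps.*

Recall that Lattès maps have no attracting cycles. The use of fixed roots to make the conjugacies rigid, in the next proof, also follows [9].

**Lemma 3** *Let $p$ be monic, of any degree $n$, and let the method satisfy (L). If the conclusion of Theorem 1 on attracting cycles does not hold, then there is $\sigma\in\mathbb C$ with the following property: for all $b$, every regular step on the polynomial $t\mapsto(t-b)^n$ from a point $x\ne b$ gives*

$$\hat x=b+\sigma(x-b). \tag{9}$$

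**Proof:** By (L), the method is defined on some member of the class. So (5), applied to $p_{a,b}$, defines a rational function $U/V$ of $(a,b,x)$, with $U$ and $V$ coprime polynomials.

We remove from $\mathbb C^2$ a proper algebraic subset, containing the line $a=0$, so that on the remaining set $W$:

- the method is defined on $p_{a,b}$;
- the polynomials $U(a,b,\cdot)$ and $V(a,b,\cdot)$ keep their degrees and have no common zero.

Then $W$ is irreducible, connected and dense, and $(T_{a,b})_{(a,b)\in W}$ is an algebraic family of fixed degree. Some of its members have three attracting fixed points. Therefore the degree is at least two, and it is not a family of Lattès maps.

Attracting cycles persist under small changes of the parameters. So our assumption implies that their periods are bounded on $W$. By the rigidity theorem, all the $T_{a,b}$, $(a,b)\in W$, are conjugate to one map $R$.

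Put $S_{a,b}(u)=\big(T_{a,b}(b+au)-b\big)/a$. For each triple of different roots of $p$, the parameters for which $S_{a,b}$ fixes the three roots form an algebraic subset of $W$. By (L), these finitely many subsets cover a nonempty open set, so one of them is $W$.

A Möbius transformation that conjugates $S_{a,b}$ to $R$ sends this triple into the finite set of fixed points of $R$. There are only finitely many such transformations. Hence $S_{a,b}$ takes finitely many values and, as $W$ is connected, it is a single map $S$. That is,

$$T_{a,b}(x)=b+a\,S\Big(\frac{x-b}{a}\Big),\qquad(a,b)\in W. \tag{10}$$

Let $\sigma=\lim_{u\to\infty}S(u)/u\in\mathbb C\cup\{\infty\}$. Formula (4) depends polynomially on $(a,b)$ and gives $(t-b)^n$ for $a=0$. Suppose that the step on this polynomial from $x\neq b$ is regular. Then the step on $p_{a',b'}$ from $x$ is regular, and continuous in $(a',b')$, near $(0,b)$. Letting $(a',b')\to(0,b)$ inside $W$ in (10), we find that $\sigma$ is finite and that (9) holds. If there is no such regular step, any $\sigma\in\mathbb C$ will do. ∎

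**Proof of Theorem 1:** Suppose that the statement on cycles is false, and take $\sigma$ from Lemma 3.

For all but finitely many $x_0\in\mathbb C$, the polynomials $B_j(x_0,\cdot)$ and $B(x_0,\cdot)$ are nonzero and the functions $H_j(x_0,\cdot)$ are pairwise different. Fix such an $x_0$ and apply Lemma 2 to these functions, with $m=d$ and $c_j=1$. The $\omega_j(b)$ are then the values computed in the step from $x_0$ on $(t-b)^n$.

By Lemma 2, no denominator vanishes identically on the curve. So this step is regular for all but finitely many $b$. By (9), the polynomial

$$A(x_0,w)-\big(\sigma x_0+(1-\sigma)b\big)\,B(x_0,w)\in\mathbb C[b,w_1,\dots,w_d]$$

vanishes on the curve. Its degree is at most $D+1\le\delta$, so it is the zero polynomial, again by Lemma 2. The coefficient of $b$ gives $\sigma=1$, and then $A(x_0,w)=x_0B(x_0,w)$.

This holds for infinitely many $x_0$, so $\Phi=x$. But the identity map has no attracting fixed point, which contradicts (L).

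The basin of an attracting cycle of period greater than one is a nonempty open set of starting points whose orbits do not converge. This proves the last assertion. ∎

Three consequences deserve mention.

1. The argument from (10) onwards does not use (L), except to exclude $\Phi=x$. So, apart from this trivial method, no method of the given size satisfies the Scaling Theorem (10) on even one class of degree $n\ge(16D)^{2d}$.

2. If $H_j-x$ and $\Phi-x$ do not depend on $x$, as happens in (1)–(3), then $T_{a,b}$ is conjugate to $T_{a,0}$. For $p=x^n-1$, Theorem 1 then says that the method fails for an open set of equations $x^n=c$.

3. Formulas computed with $s$ arithmetic operations have degree at most $2^s$. Thus a method that satisfies (L) and is generally convergent on some class of degree $n$ must have $2d(s+4)>\log_2n$, even if its constants depend on the class. Newton's method needs two evaluations and two operations for every $n$.

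Next we show that a threshold of this form cannot be avoided. Interpolation gives $f'(x)$ exactly from $n+1$ values, but on a single class far fewer values are enough. The proof combines the usual dimension count for implicit equations with a differentiation with respect to one node.

**Theorem 2** *Let $d\ge3$, and let $p$ be a monic polynomial of degree $n$, with*

$$2\le n\le(D/d)^{d/2-1}.$$

*There is a method with $d$ evaluations and degree at most $D$, depending on $p$, such that $T_{a,b}$ is the Newton map of $p_{a,b}$ for all $b$ and all but finitely many $a$.*

**Proof:** Let $h_1,\dots,h_d$ be indeterminates and $\varphi_j=p_{a,b}(h_j)$. These are polynomials of degree at most $n$ in $(a,b)$ over the field $\mathbb C(h)$. The $\binom{D+d}{d}$ monomials of degree at most $D$ in $\varphi_1,\dots,\varphi_d$ lie in a space of dimension $\binom{nD+2}{2}$. Since $d!/2\le d^{\,d-2}$ and $n^2d^{\,d-2}\le D^{d-2}$, we have

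$$\binom{nD+2}{2}\le\frac{n^2(D+1)^2}{2}\le\frac{(D+1)^d}{d!}<\binom{D+d}{d}.$$

Hence there is a nonzero $P\in\mathbb C[h,w]$, of degree at most $D$ in $w$, such that

$$P(h,\varphi_1,\dots,\varphi_d)=0\quad\text{identically in }h,a,b. \tag{11}$$

Choose $P$ of least degree in $w$. This degree is positive, so after relabeling we may assume that $P_{w_1}=\partial P/\partial w_1\ne0$. By minimality, $P_{w_1}(h,\varphi)$ is not identically zero. Differentiating (11) with respect to $h_1$, we get

$$P_{h_1}(h,\varphi)+P_{w_1}(h,\varphi)\,p_{a,b}'(h_1)=0. \tag{12}$$

Now fix pairwise different complex numbers $h_1,\dots,h_d$ for which $\Delta(a,b)=P_{w_1}(h,\varphi)$ is a nonzero polynomial. Define the method by

$$H_j=x+h_j-h_1,\qquad \Phi=x+\frac{w_1P_{w_1}(h,w)}{P_{h_1}(h,w)} .$$

Its degree is at most $D$. When $b$ is replaced by $b+h_1-x$, the value $\varphi_j$ becomes $w_j=p_{a,b}(H_j)$, and $p'_{a,b}(h_1)$ becomes $p'_{a,b}(x)$. So (12) gives

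$$P_{w_1}(h,w)=\Delta(a,b+h_1-x),\qquad P_{h_1}(h,w)=-\Delta(a,b+h_1-x)\,p_{a,b}'(x).$$

For all but finitely many $a$, the polynomial $\Delta(a,\cdot)$ is nonzero. For these $a$ and all $b$, the method is defined on $p_{a,b}$ and $T_{a,b}(x)=x-p_{a,b}(x)/p'_{a,b}(x)$. ∎

For instance, $d=\lceil\log_2n\rceil+2$ and $D=4d$ are admissible for every $n\ge2$. The method of Theorem 2 is designed for one class, and we make no claim about its order on other functions. Together, the two theorems give the following estimate.

**Corollary 1** *Let $p$ be monic of degree $n$, with at least three different roots, and suppose that Newton's method is generally convergent for $p$. For $d\ge3$, let $D_{\min}$ be the least degree of a method with $d$ evaluations that satisfies (L) and is generally convergent on the class of $p$. Then*

$$\frac1{16}\,n^{1/(2d)}<D_{\min}\le\big\lceil d\,n^{2/(d-2)}\big\rceil .$$

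## 3 Results for particular methods

The bound in Theorem 1 is large because it must cover methods built for one class. For a given scheme, Lemma 3 provides a direct test in each degree: it is enough to check that the iteration map of $x^n$ is not linear. We carry out this test exactly for SM, SSM and Op4.

Let $f(x)=x^n$ with $n\ge3$, and let $\alpha=1$. Put

$$v=\frac zx=1+x^{n-1},\qquad \theta=\frac yx=1-\frac1{f[1,v]} .$$

By homogeneity, the quantity $\kappa(x)=n(1-\hat x/x)$ is equal to

$$\frac n{f[1,v]},\qquad\frac n{f[1,\theta]},\qquad\frac n{f[1,v]}+\frac{n\,\theta^n}{f[1,\theta]+f[\theta,v]-f[1,v]}$$

for SM, SSM and Op4, respectively. Let $\rho=(1-1/n)^n$, and note that $0<\rho<1/2$.

As $x\to0$, we have $v\to1$ and $\theta\to1-1/n$. So $f[1,v]\to n$, and both $f[1,\theta]$ and $f[\theta,v]$ tend to $n(1-\rho)$.

As $x\to\infty$, we have $v\to\infty$ and $\theta-1=O(v^{1-n})$. So $f[1,\theta]\to n$, and

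$$f[\theta,v]-f[1,v]=(\theta-1)f[1,\theta,v]=O(1/v).$$

The resulting limits appear in Table 1, with those of Newton's method for comparison.

| Method | $\lim_{x\to0}\kappa(x)$ | $\lim_{x\to\infty}\kappa(x)$ |
|---|---|---|
| Newton | $1$ | $1$ |
| SM | $1$ | $0$ |
| SSM | $1/(1-\rho)$ | $1$ |
| Op4 | $(1-\rho)/(1-2\rho)$ | $1$ |

Table 1. Exact limits of $\kappa(x)=n(1-\hat x/x)$ for $f(x)=x^n$

**Corollary 2** *Let $p$ be any complex polynomial with at least three simple roots. For each of the methods SM, SSM and Op4, and for every $K$, there is a nonempty open set of values of $\alpha$ for which the method applied to $p$ has an attracting cycle of period greater than $K$. If $p$ is monic, the same holds with $\alpha=1$ for an open set of similar copies of $p$.*

**Proof:** Multiplying $p$ by a constant only rescales $\alpha$, so we may assume that $p$ is monic. Take $\alpha=1$. The three methods have order at least two at simple roots, so (L) holds.

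On $x^n$, their steps are regular from all but finitely many points, and Table 1 shows that $\kappa$ is not constant. Hence (9) fails for $b=0$, whatever $\sigma$ is. By Lemma 3, there is a nonempty open set of pairs $(a,b)$ with an attracting cycle of period greater than $K$.

Finally, the substitution $x=b+au$ conjugates the method on $p_{a,b}$ with $\alpha=1$ to the same method on $p$ with $\alpha=a^{n-1}$, and the map $a\mapsto a^{n-1}$ is open. ∎

In particular, each of the three schemes has such cycles for open sets of equations $x^3=c$, whereas Newton's method is generally convergent for all $c\neq0$.

## 4 Conclusions

Function values can replace derivatives as far as the order of convergence is concerned, but within rational methods without memory they cannot do so globally. A method with $d$ evaluations and degree at most $D$ has attracting cycles of unbounded period in every class of degree $n\ge(16D)^{2d}$ for which it satisfies (L). This includes the classes on which Newton's method is generally convergent. For $d\ge3$ and $2\le n\le(D/d)^{d/2-1}$, Newton's iteration can be reproduced on any prescribed class, apart from finitely many scale factors. For fixed $d\ge3$ the threshold is therefore polynomial in $D$, with an exponent between $d/2-1$ and $2d$. We have not determined the exact exponent.

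The results are stated over $\mathbb C$, and the parameters and cycles obtained need not be real. Methods with memory, comparisons, absolute values or random parameters are not covered. One example is the modification Op4mod of [3], whose increment is $\alpha_k|f(x_k)|f(x_k)$. By Theorem 1, a single derivative-free scheme that makes the simple roots attracting, and is generally convergent on classes with simple roots of unbounded degree, cannot be of the form (5).
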